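\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\T}{\mathcal{T}}
\newcommand{\action}{\mathcal{A}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\bA}{\mathsf{A}}
\newcommand{\bB}{\mathsf{B}}
\newcommand{\bX}{\mathsf{X}}
\newcommand{\inp}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\code}{\operatorname{code}}

\title{The Complexity of Single-State Mean-Field Games with Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
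This paper determines how many constraints, and how many actions, make the Constrained Mean-Field Games (CMFGs) of Hu and Lyu hard to solve. We consider games with one state, a fixed number of actions, time-dependent affine rewards, and strictly feasible constraints that do not depend on the population. Without constraints, such a game splits into independent games of constant size. We first show that under one constraint an exact equilibrium can still be found in polynomial time, with no monotonicity assumption. Under two constraints, and with a large enough constant number of actions, the problem is PPAD-complete, and it stays hard when an equilibrium Lagrange multiplier is supplied. With a large enough constant number of constraints it is PPAD-complete for three actions, whereas for two actions it lies in $\mathrm{PPAD}\cap\mathrm{PLS}$. For a fixed number of constraints and bounded data, accuracy $\epsilon$ can be reached in time polynomial in the input length, $1/\epsilon$ and the inverse feasibility margin. Unless $\mathrm{PPAD}\subseteq\mathrm{FP}$, no method can replace $1/\epsilon$ by $\log(1/\epsilon)$ in this guarantee.
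\end{abstract}

\section{Introduction}

In a Constrained Mean-Field Game (CMFG), introduced by Hu and Lyu \cite{HL}, each agent maximizes its reward subject to $k$ bounds on expected cumulative costs. Hu and Lyu prove that equilibria exist under continuity and strict feasibility. Extending \cite{mfomo}, they identify the equilibria with the zeros of an optimization problem, CMFOMO, and bound the equilibrium gaps linearly by its objective. They also discuss the Lagrangian method, which moves the costs into the reward, and point to the difficulty of choosing the multiplier \cite[Remark 2.2]{HL}.

These results come with no bound on running time. In full generality none can be expected, because unconstrained mean-field games are already PPAD-hard \cite{YGH}. One may still hope that a few constraints add little. If the unconstrained game is easy for every multiplier, is the constrained game easy too? Is it at least easy once the right multiplier is known?

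We show that both hopes fail, unless $\mathrm{PPAD}\subseteq\mathrm{FP}$, in a setting where the unconstrained game is trivial. There is one state, the number of actions is fixed, the rewards are affine, and the constraints are strictly feasible and independent of the population. The time steps then interact only through $k$ sums.

\paragraph{Our work and approach.} For this class we prove the following.
\begin{enumerate}[1)]
\item With one constraint, an exact equilibrium can be computed in polynomial time (Theorem~\ref{thm:one}).
\item With two constraints and a large enough constant number of actions, the problem is PPAD-complete (Theorem~\ref{thm:two}). Each constraint just says that a given set of actions is used at most half of the time. Knowing an equilibrium multiplier does not help, and CMFOMO cannot be minimized in time polynomial in the input length and $\log(1/\epsilon)$, unless $\mathrm{PPAD}\subseteq\mathrm{FP}$ (Corollary~\ref{cor:limits}).
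\item With three actions and a large enough constant number of constraints, the problem is PPAD-complete (Theorem~\ref{thm:three}). With two actions it lies in $\mathrm{PPAD}\cap\mathrm{PLS}$ (Proposition~\ref{prop:easy}).
\item For fixed $k$, bounded data and an inverse-polynomial feasibility margin, inverse-polynomial accuracy is attainable in polynomial time (Proposition~\ref{prop:easy}). The hardness is thus numerical, like that of Subset Sum.
\end{enumerate}
The thresholds of two constraints and three actions are attained by different constructions. We do not know whether they can be attained together. The hard games are not monotone.

No time step is large enough to simulate a circuit, and none can observe another. We instead let each time step store one bit through its choice among several equilibria. A budget with exponentially spaced weights checks that the bits form a correct computation. The main difficulty is that an equilibrium always exists, so one must exclude the equilibria in which bits are fractional or the multipliers absorb a failed check.

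\paragraph{Related work.} The hardness results of Yardim, Goldman and He \cite{YGH} use a growing state space. Bernasconi et al.\ \cite{BCCF} obtain PPAD-hardness from coupled constraints whose number grows with the dimension. The closest results known to us concern finite games. Bimatrix games of rank one are solved by a search over one parameter \cite{AGMS}, and Mehta \cite{Mehta} proves hardness for rank three through a two-parameter linear program that evaluates a whole circuit. There the parametrized problem is large, and the difficulty lies in finding the parameters. Here it splits into pieces of constant size, and the parameters may be revealed. Deligkas, Fearnley and Savani \cite{DFS} prove hardness for constant-size players on a path, who pass a computation to their neighbors. Our time steps have no neighbors.

Several ingredients are classical. We embed paths as tubes of a vector field \cite{HPV,DGP}, pack linear equations into one subset sum \cite{Karp}, and erase an input by recomputing it from the output \cite{Bennett}. We copy values with matching-pennies gadgets as in \cite{DGP}. The algorithm for one constraint builds on the mountain climbing theorem \cite{Whittaker,GPY}. Its two-action case is a separable quadratic knapsack problem, for which Vavasis \cite{Vavasis} finds local optima in polynomial time.

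\paragraph{Organization of the paper.} Section~\ref{sec:setup} sets up the games, and Section~\ref{sec:easy} gives the upper bounds. Sections~\ref{sec:two} and~\ref{sec:three} establish hardness for two constraints and for three actions. The appendices contain the remaining proofs.

\section{Single-State Constrained Mean-Field Games}\label{sec:setup}

Let $\T=\{0,\dots,T\}$ and let $\action$ be a finite action set, whose size is always treated as a constant. With one state, a policy is a sequence $d\in\Delta(\action)^{\T}$, and it coincides with the mean-field flow that it induces. The input consists of $R_t\in\mathbb Q^{\action\times\action}$, $c_t\in\mathbb Q^{k\times\action}$ and $\gamma_0\in\mathbb Q^k$, written in binary. Given a flow $L$, the representative agent solves
\begin{equation}\label{eq:cmdp}
\text{maximize}_d\quad\sum_{t\in\T}d_t^\top R_tL_t\qquad\text{subject to}\quad g(d):=\gamma_0-\sum_{t\in\T}c_td_t\ge0.
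\end{equation}
Every reward that is affine in $L_t$ has this form. Let $r_{\max}$ and $c_{\max}$ be the largest absolute entries of the $R_t$ and the $c_t$. We impose the stronger of the two feasibility assumptions of \cite{HL} throughout.

\begin{assumption}[Strict feasibility]\label{ass}
There are $\delta>0$ and a policy $d^0$ with $g(d^0)\ge\delta\mathbf 1$.
\end{assumption}

Such a $\delta$ can be found by linear programming. Put $\Lambda:=1+2|\T|r_{\max}/\delta$.

\begin{definition}[Nash equilibrium and gaps \cite{HL}]
A flow $L$ is a Nash equilibrium (NE) if $d=L$ solves \eqref{eq:cmdp}. Its optimality gap $G_{\rm opt}$ is the value of \eqref{eq:cmdp} minus $\sum_tL_t^\top R_tL_t$. Its feasibility gap is $G_{\rm fea}:=\|\min(0,g(L))\|_2$. It is an $\epsilon$-NE if both gaps are at most $\epsilon$.
\end{definition}

We call each time step a \emph{stage}. For $\lambda\ge0$, let $\Eq_t(\lambda)$ be the set of $x\in\Delta(\action)$ supported on the largest entries of $R_tx-c_t^\top\lambda$. The equilibria of the Lagrangian game form the product $\prod_t\Eq_t(\lambda)$, and each factor is an explicit union of at most $2^{|\action|}$ polytopes.

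\begin{lemma}[KKT conditions]\label{lem:kkt}
A flow $L$ is an NE if and only if there is a multiplier $\lambda\ge0$ with
\[
L_t\in\Eq_t(\lambda)\ \text{ for all }t,\qquad g(L)\ge0,\qquad\lambda^\top g(L)=0.
\]
For any flow $L$ and $\lambda\ge0$, if each $d_t$ is supported on the largest entries of $R_tL_t-c_t^\top\lambda$ and $\lambda^\top g(d)\le0$, then $\|\lambda\|_1<\Lambda$.
\end{lemma}

\begin{proof}
The first claim is LP duality, as in \cite[Proposition 3.3]{HL}. Comparing the Lagrangian values of $d$ and $d^0$ gives $\delta\|\lambda\|_1\le\lambda^\top g(d^0)\le\lambda^\top g(d)+2|\T|r_{\max}$.
\end{proof}

\begin{example}[Herding under a budget]
Let $\action=\{0,1\}$, $k=1$ and $x_t=L_t(1)$. Action $0$ has no reward or cost. Action $1$ costs $v_t$ and earns $2x_t-1+v_t$. At $\lambda=1$, every stage has the three equilibria $x_t\in\{0,\frac12,1\}$. To turn this multiplier into an NE one must solve the subset-sum equation $\sum_tv_tx_t=\gamma_0$. This alone proves no hardness of finding an NE, since other multipliers may have equilibria that are easy to find. $\hfill\square$
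\end{example}

The next lemma is routine and is proved in Appendix~\ref{app:easy}.

\begin{lemma}[Membership and rounding]\label{lem:round}
Computing an exact rational NE is in PPAD. There is a polynomial $q$ such that, for input length $s$, any rational $2^{-q(s)}$-NE can be converted into an exact NE in polynomial time.
\end{lemma}

\section{Algorithms for Solving NE in Single-State CMFGs}\label{sec:easy}

The main result of this section is that one constraint keeps the game tractable.

\begin{theorem}[One constraint]\label{thm:one}
For the games of Section~\ref{sec:setup} with $k=1$, an exact NE can be computed in polynomial time.
\end{theorem}

Bisection on $\lambda$ is not enough, because $g$ may take both signs on $\prod_t\Eq_t(\lambda)$ without vanishing there. We view the stages as climbers who must stay at a common height $\lambda$, and repeatedly shorten their routes.

\begin{proof}
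\textbf{Step 1: one path per stage.} For nonempty $B\subseteq\action$, consider the polytope of pairs $(\lambda,x)\in[0,\Lambda]\times\Delta(\action)$ such that $x$ is supported in $B$ and every action of $B$ is optimal. These polytopes make up the graph of $\Eq_t$. This graph is also the fixed-point set of the continuous family $x\mapsto\operatorname{proj}_{\Delta(\action)}(x+R_tx-c_t^\top\lambda)$.

Browder's theorem \cite{Browder} says that the fixed-point set of a continuous family of self-maps of a compact convex set, indexed by an interval, has a connected subset meeting both ends of the interval. Hence a chain of intersecting polytopes joins $\lambda=0$ to $\lambda=\Lambda$. Linear programming yields a rational polygonal path in the graph, from height $0$ to height $\Lambda$, with at most $2^{|\action|}$ segments.

If $g\ge0$ at the starting points of the paths, they form an NE. So assume $g<0$ there. By Lemma~\ref{lem:kkt}, $g>0$ at the endpoints. It suffices to find one point on each path, all at the same height, with $g=0$.

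\textbf{Step 2: brackets.} Call the heights of the vertices of all paths \emph{levels}. Subdivide the paths so that every segment is horizontal or joins consecutive levels. The number of segments remains polynomial.

A \emph{position} is a choice of one vertex on each path, all at one level. A \emph{bracket} is a pair of positions $(b,e)$, with $b$ not higher than $e$, such that $g(b)g(e)\le0$ and each path stays between the two levels on its part between $b_t$ and $e_t$. We orient this part from $b_t$ to $e_t$, whatever its original direction. The \emph{size} of the bracket is the total number of segments in the parts. The two ends of the paths form a bracket, and a bracket of size zero is a solution.

\textbf{Step 3: shrinking a bracket.} Take a bracket of positive size, and apply the first case that fits.
\begin{enumerate}[(a)]
\item The two levels coincide. Obtain $b^+$ by advancing one $b_t$ along one segment, which is horizontal.
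\item For every $t$, $b_t$ is the only vertex of its part at the lower level. Obtain $b^+$ by advancing every $b_t$ to the next level.
\item For every $t$, $e_t$ is the only vertex of its part at the upper level. This is symmetric to (b).
\item Otherwise, let $e'_t$ be the first vertex of the part at the upper level, and $b'_t$ the last at the lower level. Then $e'\ne e$ and $b'\ne b$.
\end{enumerate}
In (a) and (b), if $g(b)g(b^+)\le0$, linear interpolation gives a solution. If not, $(b^+,e)$ is a smaller bracket. In (d), two consecutive terms of $g(b),g(e'),g(b'),g(e)$ have a nonpositive product. Hence one of $(b,e')$, $(b',e')$, $(b',e)$ is a bracket. Its parts lie in the old ones and at least one is shorter. The procedure therefore stops after polynomially many rounds.
\end{proof}

Two further upper bounds delimit the hardness results below. They are proved in Appendix~\ref{app:easy}.

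\begin{proposition}\label{prop:easy}
Consider the games of Section~\ref{sec:setup}.
\begin{enumerate}[1)]
\item For fixed $k$, an $\epsilon$-NE can be computed in time polynomial in the input length, $1/\epsilon$, $1/\delta$, $r_{\max}$ and $c_{\max}$.
\item For $|\action|=2$ and any $k$, computing an NE is in $\mathrm{PPAD}\cap\mathrm{PLS}$. It is thus not PPAD-hard unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$.
\end{enumerate}
\end{proposition}

\section{Hardness of Solving NE with Two Constraints}\label{sec:two}

In this section we show that Theorem~\ref{thm:one} does not extend to a second constraint. The constraints have the form of the action constraint in the epidemic example of \cite{HL}.

\begin{theorem}[Two constraints]\label{thm:two}
There is an absolute constant $m$ such that computing an NE is PPAD-complete for single-state games with affine rewards, $\action=\{0,1\}^m$, and the two constraints
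\begin{equation}\label{eq:half}
\frac1{|\T|}\,\mathbb E\sum_{t\in\T}[a_t]_i\le\frac12,\qquad i=1,2.
\end{equation}
The reduction also outputs a list of polynomially many vectors that contains every multiplier of every NE.
\end{theorem}

Here Assumption~\ref{ass} holds with $\delta=|\T|/2$. The rewards can be shifted and scaled into $[0,1]$ without changing the equilibria.

\begin{corollary}[Limits of CMFOMO and of the Lagrangian method]\label{cor:limits}
Unless $\mathrm{PPAD}\subseteq\mathrm{FP}$, none of the following can be done for the games of Theorem~\ref{thm:two}, with nonnegative rewards, in time polynomial in the input length and $\log(1/\epsilon)$:
\begin{enumerate}[1)]
\item computing an $\epsilon$-NE;
\item computing a feasible point of CMFOMO, with unit weights, whose objective is at most $\epsilon$;
\item computing an $\epsilon$-NE when the exact multiplier of some NE is given.
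\end{enumerate}
\end{corollary}

\begin{proof}
Part 1) follows from Lemma~\ref{lem:round}. By \cite[Theorem 3.7]{HL}, a point as in 2) yields a $C\epsilon$-NE, where $\log C$ is polynomial in the input length. For 3), run the algorithm within its time bound on every vector of the list, and test the outputs by linear programming.
\end{proof}

The proof of Theorem~\ref{thm:two} rests on three lemmas. The first rewrites End-of-Line as a reversible schedule. The second encodes the schedule in a planar vector field, and the third turns the field into a game.

\subsection{A Reversible Schedule for End-of-Line}

An instance of End-of-Line consists of Boolean circuits $S,P:\{0,1\}^n\to\{0,1\}^n$ with $P(0)=0\ne S(0)$. A solution is a $u$ with $P(S(u))\ne u$, or a $v\ne0$ with $S(P(v))\ne v$. This problem is PPAD-complete \cite{Papa,DGP}. Append to each circuit a flag that equals $1$ exactly on input $0$. We may assume that every gate is the AND of two literals of earlier bits, that fan-out is bounded, and that the outputs are distinct gates.

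We use two \emph{banks} of bits, $\bA$ for $S$ and $\bB$ for $P$, with flags $f_\bA$ and $f_\bB$. A \emph{live} bank is required to hold an input and the correct values of all its gates. To \emph{load} a bank is to make it live and impose an equation that fixes its input. To \emph{unload} is the reverse. Starting with only $\bA$ live, the schedule is:
\begin{center}
\begin{tabular}{ll}
1. load $\bB$ with $\inp\bB=\out\bA$; & 6. load $\bA$ with $\inp\bA=\inp\bB$;\\
2. impose $\inp\bA=\out\bB$; & 7. impose $f_\bA=0$;\\
3. impose $f_\bB=0$; & 8. drop $f_\bB=0$;\\
4. drop $\inp\bB=\out\bA$; & 9. unload $\bB$ with $\inp\bA=\inp\bB$.\\
5. unload $\bA$ with $\inp\bA=\out\bB$; &
\end{tabular}
\end{center}
It ends as it began, with the additional requirement $f_\bA=0$. A \emph{witness} for an impose or drop step is a content of the banks that violates the requirement concerned and satisfies all others in force.

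\begin{lemma}\label{lem:witness}
In any witness, $\inp\bA$ or $\inp\bB$ solves End-of-Line.
\end{lemma}

\begin{proof}
Let $u=\inp\bA$ and $v=\inp\bB$. At step 2, $v=S(u)$ and $P(v)\ne u$. At step 4, $v\ne0$, $u=P(v)$ and $S(u)\ne v$. At step 3 we would have $v=0$, $u=P(0)=0$ and $v=S(0)\ne0$, which is impossible. Steps 7 and 8 have no witness because $u=v$.
\end{proof}

\subsection{Relay Systems}

For a variable $\xi$ ranging over $[\alpha,\beta]$, write $\xi\perp F$ if $F>0$ implies $\xi=\alpha$ and $F<0$ implies $\xi=\beta$.

A \emph{small circuit} is a composition of rational affine maps and gates $x\mapsto x^+$, with the number of gates bounded by an absolute constant. For inputs in a box, let $K$, of polynomial bit length, bound all gate values. Give each gate a variable $\xi\in[0,1]$, replace its output by $K\xi$, and require
\begin{equation}\label{eq:gate}
\xi\perp K\xi-(\text{argument of the gate}).
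\end{equation}
By induction these affine conditions force all gates to take their true values.

\begin{definition}[Relay system]
A relay system has variables $(\theta,y)\in[0,\Theta]\times[-8,5]$ and $z_j\in[0,1]$. It is given by small circuits $w_j(\theta,y)\in\mathbb R$ and $G_j(\theta,y,z_j)\in\mathbb R^2$. With $F:=\sum_jG_j$, a solution satisfies
\[
\theta\perp F_1,\qquad y\perp F_2,\qquad z_j\perp1-2z_j-w_j\quad\text{for all }j.
\]
\end{definition}

\begin{lemma}[Relay systems are hard]\label{lem:relay}
From an End-of-Line instance one can construct in polynomial time a relay system, with $\Theta$ a polynomially bounded integer, and a number $H$. Every solution contains a witness among its variables $z_j$, and has $\theta\in\mathbb Z+1/H$ and $y\in\{0,1,2,3\}$.
\end{lemma}

The proof is in Appendix~\ref{app:relay}. The coordinate $\theta$ is a clock that runs through the schedule. The set $\{F_1<0\}$ is a band that runs forward near $y=0$ and returns near $y=-6$. The component $F_2$ contains a weighted sum of all equations in force. If the bits violate one, $F_2$ is far from zero. If they satisfy all, $F_2$ vanishes only along the center of the band. Both components can then vanish only where the band ends, and this happens at a witness.

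\begin{lemma}[Relay systems as CMFGs]\label{lem:game}
From a relay system one can construct in polynomial time a game as in Theorem~\ref{thm:two} with the following property. Every NE, with any of its multipliers $\lambda$, yields a solution with $(\theta,y)=(\Theta\lambda_1,13\lambda_2-8)$.
\end{lemma}

\begin{proof}
Use one stage for each $j$. Pad the circuits so that each pair $(w_j,G_j)$ has $m-5$ gates. Let $\xi\in[0,1]^m$ be the mean action in stage $j$. Evaluate the circuits at $\theta=\Theta\xi_3$, $y=13\xi_4-8$ and $z_j=\xi_5$, with gate variables $\xi_6,\dots,\xi_m$. Then $w_j$ and $G_j$ are affine in $\xi$. Choose $K'$ so that the true values of all $G_j$ lie in $(-K'/2,K'/2)^2$. Give action $a$ the reward $-a^\top\varphi(\xi)$, where
\[
\varphi_i=-\xi_{i+2},\quad\varphi_{i+2}=\xi_i-\tfrac12+[G_j]_i/K'\quad(i=1,2),\qquad\varphi_5=1-2\xi_5-w_j,
\]
and $\varphi_6,\dots,\varphi_m$ are the right-hand sides of \eqref{eq:gate}.

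The Lagrangian payoff is additive over the coordinates of $a$. At an NE we therefore have $\xi_i\perp\lambda_i-\xi_{i+2}$ for $i=1,2$, and $\xi_i\perp\varphi_i$ for $i\ge3$. In particular the gates are correct and the condition on $z_j$ holds.

Fix $i\in\{1,2\}$. If $\xi_{i+2}>\lambda_i$, then $\xi_i=1$, so $\varphi_{i+2}>0$ and $\xi_{i+2}=0$, a contradiction. If $\xi_{i+2}<\lambda_i$, then $\xi_i=0$, so $\xi_{i+2}=1$ and $\lambda_i>1$. But then $\xi_i=0$ in every stage, which contradicts $\lambda_ig_i(L)=0$. Thus $\xi_{i+2}=\lambda_i$ in every stage.

The sum of $\varphi_{i+2}$ over the stages is $F_i/K'-g_i(L)$. If $\lambda_i>0$, every summand is nonpositive and $g_i(L)=0$, so $F_i\le0$. If $\lambda_i<1$, every summand is nonnegative, so $F_i\ge0$. These are the conditions on $\theta$ and $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Hardness follows from Lemmas~\ref{lem:witness}--\ref{lem:game}, and membership from Lemma~\ref{lem:round}. There are at most $4\Theta$ possible values of $(\theta,y)$, and they give the list.
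\end{proof}

\section{Hardness of Solving NE with Three Actions}\label{sec:three}

We now allow more constraints and reduce the number of actions. By Proposition~\ref{prop:easy}, three is the smallest possible number unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$.

\begin{theorem}[Three actions]\label{thm:three}
There is an absolute constant $k$ such that computing an NE is PPAD-complete for the games of Section~\ref{sec:setup} with three actions and $k$ constraints.
\end{theorem}

A stage is now too small to read a clock. Instead, a single scalar $\mu$ loads an entire bank. The bank has stages $j=1,\dots,J$: first the $n$ inputs, then the gates in topological order. Put $W_j:=100^{J+1-j}$ and $\nu_j:=10\mu/W_j$. Stage $j$ has actions $0,1,2$, distribution $x_j$ and mean action $m_j$. We will arrange that, up to a positive factor, the Lagrangian payoff of action $a$ is
\begin{equation}\label{eq:herd}
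2am_j-a^2+a\nu_j.
\end{equation}
The advantage of $a+1$ over $a$ is $2(m_j-a)-1+\nu_j$. So in equilibrium $x_j$ is supported on at most two adjacent actions, and
\begin{equation}\label{eq:digit}
m_j\notin\mathbb Z\ \Rightarrow\ m_j-\lfloor m_j\rfloor=\frac{1-\nu_j}2,\qquad
\nu_j>1\ \Rightarrow\ m_j=2,\qquad\nu_j<-1\ \Rightarrow\ m_j=0.
\end{equation}

The \emph{bit} of stage $j$ is $x_j(2)$, and its negation is $1-x_j(2)$. The \emph{target} $t_j\in[0,2]$ of a gate is the sum of its two literals. The bank \emph{holds} $u\in\{0,1\}^n$ if $m_j=2u_j$ for $j\le n$ and $m_j=t_j$ for $j>n$. Its bits are then those of the computation on $u$. Put $\code(u):=\sum_{j\le n}2W_ju_j$, and define four affine \emph{readouts}:
\[
\iota:=\sum_{j\le n}W_jm_j,\qquad\rho:=\sum_{j>n}W_j(m_j-t_j),\qquad\sigma:=\sum_{j\le n}x_j(1),\qquad o:=\code(\text{output bits}).
\]

\begin{lemma}[Checking and loading a bank]\label{lem:bank}
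Suppose every stage is in equilibrium for \eqref{eq:herd}.
\begin{enumerate}[1)]
\item If $|\mu|\le1$ and $|\rho|+4\sigma\le1$, the bank holds some $u$.
\item If $\mu+\iota+\rho=\code(u)$ with $u\in\{0,1\}^n$, the bank holds $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Every nonzero fractional part lies in $[0.45,0.55]$. Hence $\sigma\le1/4$ forces $m_j\in\{0,2\}$ for $j\le n$. The first gate with $m_j\ne t_j$ would have an integer target, and would give $|\rho|\ge W_j(0.45-2/99)>1$.

2) Put $t_j=2u_j$ for $j\le n$, so that $\mu+\sum_jW_j(m_j-t_j)=0$. Suppose $j$ is the first index with $m_j\ne t_j$. Then $t_j$ is an integer, and by symmetry we may assume $m_j>t_j$. If $\nu_j>0.01$, then $\mu>0$ and $m_i=2\ge t_i$ for all $i>j$, so the sum is positive. Otherwise \eqref{eq:digit} gives $m_j-t_j\ge0.49$ and $\mu\ge-W_j/10$. The sum is then at least $W_j(0.49-0.1-2/99)>0$.
\end{proof}

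The next lemma lets the multipliers run a small circuit that controls the banks.

\begin{lemma}[Linear feedback between multipliers]\label{lem:hub}
Let three-action stages with $k\ge2$ constraints and slack function $g$ be given, together with $M\in\mathbb Q^{k\times k}$. One can append three-action stages and shift $\gamma_0$ in polynomial time so that the new game is strictly feasible, and every NE with multiplier $\lambda$ satisfies
\[
\lambda\in[0,1]^k,\qquad\lambda_i\perp[M\lambda+g(L)]_i\quad\text{for all }i.
\]
Here $g$ still refers to the original stages and threshold.
\end{lemma}

\begin{proof}
Write $-M$ as a sum of matrices, each supported on a pair of coordinates $(i,i')$. Fix one such $2\times2$ block $N$, and put $\lambda'=(\lambda_i,\lambda_{i'})$. For an invertible $Q$ and $K>0$, consider the following stage, with $\xi=(x(1)-\frac13,x(2)-\frac13)$. Action $0$ has no reward or cost. Actions $1$ and $2$ cost $K^2$ in constraints $i$ and $i'$ respectively, and their rewards form the vector $K^3Q^{-1}\xi$. Their Lagrangian payoffs are proportional to $Q^{-1}\xi-\lambda'/K$.

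Let $O$ be the rotation by $\pi/2$. If $Q=\pm O$ and $\lambda'=0$, an equilibrium satisfies $(Q^{-1}\xi)^\top\xi'\le(Q^{-1}\xi)^\top\xi=0$ for all $\xi'$ near $0$, so $\xi=0$. By compactness, all equilibria remain interior when $(Q,\lambda'/K)$ is within an absolute constant of $(\pm O,0)$. They then satisfy $\xi=Q\lambda'/K$, and the cost incurred is a constant plus $KQ\lambda'$. Take two stages, with $Q=O+N/K$ and $Q=-O$, where $K$ is a large constant multiple of $1+\|N\|_\infty$. For $\lambda'\in[0,1]^2$ their total cost is a constant plus $N\lambda'$. Add the constant to $\gamma_0$.

Finally, for each $i$ add a stage in which action $0$ is null, and the other two actions have reward $-K''$ and cost $-K''$ in constraint $i$. Take $K''$ so large that full use of these actions makes the constraint slack whatever happens elsewhere. This gives strict feasibility. It also excludes $\lambda_i>1$, since the actions would then be fully used. The total slack of constraint $i$ is now $[M\lambda+g(L)]_i$ plus a nonnegative amount that vanishes when $\lambda_i<1$. Lemma~\ref{lem:kkt} gives the claim.
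\end{proof}

Appendix~\ref{app:three} combines these lemmas with the schedule to prove Theorem~\ref{thm:three}.

\appendix
\section{Proofs of results in \S\ref{sec:setup} and \S\ref{sec:easy}}\label{app:easy}

\subsection*{Proof of Lemma~\ref{lem:round}}

Consider the map
\[
L_t\mapsto\operatorname{proj}_{\Delta(\action)}(L_t+R_tL_t-c_t^\top\lambda),\qquad\lambda\mapsto\operatorname{proj}_{[0,\Lambda]^k}(\lambda-g(L)).
\]
It is a self-map of a box, computed by rational affine operations and maxima. Finding an exact fixed point of such a map is in PPAD \cite{EY}. At a fixed point, $L_t\in\Eq_t(\lambda)$ and $\lambda^\top g(L)\le0$. By Lemma~\ref{lem:kkt} the upper bounds on $\lambda$ are inactive, so $L$ is an NE.

Now let $L$ be an $\epsilon$-NE with $\epsilon\le1$. Compute an optimal multiplier $\lambda$ of \eqref{eq:cmdp}, which has $\|\lambda\|_1<\Lambda$. Let $v_t$ be the largest entry of $R_tL_t-c_t^\top\lambda$, and put $z_t:=v_t\mathbf1-R_tL_t+c_t^\top\lambda\ge0$. By duality, $G_{\rm opt}=\sum_tz_t^\top L_t+\lambda^\top g(L)$. Since $g(L)\ge-\epsilon\mathbf1$, each pair $(z_t(a),L_t(a))$ and each pair $(\lambda_i,g_i(L))$ has a member that is at most $\eta:=\sqrt{(1+\Lambda)\epsilon}$. Select the smaller member of each pair.

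Treat $(L,\lambda,v)$ as variables, with $L$ a flow. Minimize $\tau\ge0$ subject to $\lambda\ge0$, $z\ge0$, $g(L)\ge-\tau\mathbf1$, and every selected member being at most $\tau$. This LP has value at most $\eta$. Its coefficients do not involve $\epsilon$, so its value is either $0$ or at least $2^{-\mathrm{poly}(s)}$. For $\epsilon=2^{-q(s)}$ with $q$ large the value is $0$, and an optimal solution satisfies the KKT conditions. \qed

\subsection*{Proof of Proposition~\ref{prop:easy}}

1) We may assume $\|\gamma_0\|_\infty\le|\T|c_{\max}+\delta$. Take $\eta$-nets of $\Delta(\action)$ and $[0,\Lambda]^k$. For each $\lambda$ in the net, allow at stage $t$ those net points $x$ whose regret
\[
\max_a[R_tx-c_t^\top\lambda]_a-x^\top(R_tx-c_t^\top\lambda)
\]
is at most $\epsilon/(2|\T|)$. Let $\hat g$ be the slack computed with each $c_tx$ rounded to $\eta\mathbb Z^k$. Search for allowed points with $\hat g\ge-\frac\epsilon{2k}\mathbf1$ and $\lambda^\top\hat g\le\epsilon/4$.

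The regret, $g$ and $\lambda^\top g$ have Lipschitz constants polynomial in the stated parameters. So for an inverse-polynomial $\eta$, the net points nearest to an exact NE and its multiplier pass the test. By weak duality, $G_{\rm opt}$ is at most the total regret plus $\lambda^\top g$. Hence, for such a small $\eta$, every choice that passes is an $\epsilon$-NE. The partial sums of rounded costs take polynomially many values, so dynamic programming over $t$ performs the search.

2) With $x_t=L_t(1)$, the reward advantage of action $1$ has the form $\alpha_t+\beta_tx_t$. The NEs are thus the KKT points for maximizing $\sum_t(\alpha_tx_t+\beta_tx_t^2/2)$ over the feasible polytope. Finding an $\epsilon$-KKT point of a quadratic function on a bounded polytope, with $\epsilon$ in binary, is in $\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{FGHS}. Such a point is an $\epsilon|\T|$-NE, and Lemma~\ref{lem:round} applies. \qed

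\section{Proofs of results in \S\ref{sec:two}}\label{app:relay}

\subsection*{Proof of Lemma~\ref{lem:relay}}

A \emph{term} is a small circuit in $y$ and at most one $z_j$. Let $H\ge2$ bound the absolute values of all terms used below, and put
\[
[\tau]_s:=\max(-Hs,\min(Hs,\tau)).
\]
Divide $[0,\Theta]$ into unit \emph{phases}. To \emph{switch on} $\tau$ in the phase $[i,i+1]$ is to add $[\tau]_{(\theta-i)^+}$ to $F_1$, to $F_2$ or to some $w_j$. To switch it off is to switch on $-\tau$. During the phase the term is present as $\kappa\tau$ for some $\kappa\in[0,1]$. This factor may depend on the point and on the term.

Each $z_j$ will occur in boundedly many terms, and each $w_j$ will receive boundedly many terms. Terms of $F$ that involve no $z_j$ are given dummy variables of their own. The result is therefore a relay system.

The condition on $z_j$ has two consequences.
\begin{enumerate}[(R1)]
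\item If $w_j=0$, then $z_j\in\{0,\frac12,1\}$.
\item If $w_j=\kappa(4b-2)$ with $b\in\{0,1\}$ and $\kappa\in[0,1]$, then $z_j=b$ or $|z_j-b|\ge\frac12$. If $\kappa=1$, then $z_j=b$.
\end{enumerate}
A \emph{zero} is a point with $F=0$ that satisfies the conditions on all $z_j$.

\medskip\noindent\textbf{Step 1: linear equations.}
Give each input of each bank a variable. Give each gate, with literals $l,l'$, two variables $z,z'$ and the equation $l+l'-2z-z'=0$. Its only Boolean solution has $z=l\wedge l'$.

Refine the schedule into \emph{moves} and reversed moves, one equation at a time. A move adds one equation $e=0$, which involves at most two \emph{old} variables that are already live. It makes at most two \emph{new} variables live. For Boolean values of the old variables, there is at most one Boolean solution in the new ones. In a loading move there is exactly one. Each variable takes part in boundedly many moves.

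Enumerate the distinct equations as $e_1,e_2,\dots$, with $e_1=-f$ and $f:=f_\bA$. Give $e_i$ the weight $W_{e_i}=100^i$. For a set $E$ of equations put $\ell_E:=\sum_{e\in E}W_ee(z)$. At Boolean points each $e$ is an integer with $|e|\le3$. Considering the last violated equation gives
\begin{equation}\label{eq:check}
z\text{ violates }E\quad\Longrightarrow\quad|\ell_E|\ge90,\ \text{ and }\ |\ell_E|\ge9000\text{ if }e_1\notin E.
\end{equation}
Let $X_0$ and $E_0$ be the variables and gate equations of $\bA$. Let $z^*$ be the computation on input $0$. It is the only Boolean solution of $E_0$ with $f=1$.

\medskip\noindent\textbf{Step 2: the field between moves.}
Define
\begin{align*}
U&:=2(y-4)^++2(-7-y)^+,& V&:=2\min(1,-1-y,y+5)^+,\\
\chi&:=\min(1,y+3)^+,& h&:=\min\big(2(-3-y)^+,\,10(1-f)\big).
\end{align*}
The outer wall $U$ equals $1$ at $y=-7.5$ and $y=4.5$. The middle wall $V$ equals $1$ at $y=-4.5$ and $y=-1.5$, and equals $2$ on $[-4,-2]$. Also $y+h=y$ if $f=1$, and $y+h=|y+3|-3$ if $f=0$.

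Put $B_j:=4\min(z_j,1-z_j)$, $\bar B_j:=\min(B_j,2\chi)$ and $\bar z_j:=\min(z_j,\chi)$. For $e=a_0+\sum_ja_jz_j$ put $\bar e:=a_0\chi+\sum_ja_j\bar z_j$, and let $\bar\ell_E:=\sum_{e\in E}W_e\bar e$. Barred quantities equal the unbarred ones for $y\ge-2$ and vanish for $y\le-3$.

Between moves, with live variables $X$ and equations $E$, we will have all $w_j=0$ and
\begin{equation}\label{eq:rest}
\begin{aligned}
F_1&=-1+U+V+\sum_{j\in X_0}(B_j-\bar B_j)+\sum_{j\in X}\bar B_j,\\
F_2&=y+h+\ell_{E_0}-\bar\ell_{E_0}+\bar\ell_E.
\end{aligned}
\end{equation}
At all times, $F_1$ will be $-1+U$ plus nonnegative contributions. By (R1), a variable with $w_j=0$ is therefore Boolean at any zero where $B_j$ is fully present.

The terms switched during moves vanish for $y\le-3$. A zero in that region is Boolean on $X_0$ and has $y\in\{-7.5,-4.5\}$. Then $1.5\le|y+h|\le7.5$, so $F_2\ne0$ by \eqref{eq:check}. For $-3\le y\le-2$ we have $F_1\ge1$. During moves we thus need only consider $y\ge-2$, where \eqref{eq:rest} reads
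\[
F_1=-1+U+V+\sum_{j\in X}B_j,\qquad F_2=y+\ell_E.
\]

\medskip\noindent\textbf{Step 3: one move.}
Suppose the move adds $e=a_0+\sum_ja_jz_j$. Let $p:=\bar z_{j_1}+2\bar z_{j_2}$ encode its old variables, omitting the second summand if there is only one. Call the Boolean values $q$ of $p$ \emph{lanes}. A lane is \emph{open} if $e=0$ has a Boolean solution with these old values.

For a variable $j$ of $e$, let $\zeta_j(q)$ be its value in lane $q$. For a new variable in a closed lane take $0$. Extend $\zeta_j$ to a piecewise linear function of $y$ with boundedly many pieces and values in $[0,1]$. Make it constant within $1/4$ of each lane and zero for $y\le-1$. Put
\[
D_j:=4|\bar z_j-\zeta_j(y)|,\qquad\beta:=\min\big(2\chi,\ 8\operatorname{dist}(y,\text{open lanes})\big).
\]

The move has eight phases. Throughout, a zero is Boolean on $X$. In phases 2--5 we have $F_2=y-p+\ell_E$, so by \eqref{eq:check} a zero satisfies $E$ and has $y=p$. There $U$, $V$ and the old $D_j$ vanish.
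\begin{enumerate}
\item \emph{Switch on the summands of $-p$ in $F_2$.} A zero needs $y\in\{-1.5,4.5\}$. Then $1.5\le|F_2-\ell_E|\le4.5$, so there is none.
\item \emph{Switch on $\beta$ and the old $D_j$ in $F_1$.} A zero has $F_1=-1+\kappa\beta(p)$, so lane $p$ is closed. Thus $z$ is a witness. After this phase, $F_1\le0$ forces $y$ to lie within $1/8$ of an open lane.
\item \emph{Switch on $4\zeta_j-2\chi$ in $w_j$ for each new $j$.} The field does not change. A zero would lie on an open lane and have $F_1=-1$.
\item \emph{Switch on $D_j$ and $\bar B_j$ in $F_1$ for each new $j$.} On the lane, (R2) gives $z_j=\zeta_j$. Again $F_1=-1$.
\item \emph{Switch off the terms of phase 3.} On the lane, (R2) gives $z_j=\zeta_j$ or $D_j\ge2$ for each new $j$. So $F_1=-1$ or $F_1\ge1$.
\item \emph{Switch on in $F_2$ the terms $W_ea_j(\bar z_j-\zeta_j)$ and $W_e(a_0\chi+\sum_ja_j\zeta_j)$.} Their sum is $W_e\bar e$. Where $F_1\le0$, the variables of $e$ are Boolean, $y$ is near an open lane, and $z_j=\zeta_j$. Each of these terms then vanishes. So a zero would again have $y=p$ and $F_1=-1$.
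\item \emph{Switch off $\beta$ and all $D_j$.} A zero is Boolean on all live variables, satisfies $E\cup\{e\}$, and has $y=p$. The lane is open, and uniqueness of the new values gives $z_j=\zeta_j$. So $F_1=-1$.
\item \emph{Switch off the summands of $-p$.} The argument of phase 1 applies.
\end{enumerate}
This restores \eqref{eq:rest} for the new $X$ and $E$. For a reversed move, run the phases in the opposite order and exchange on and off. The same arguments apply, since they hold for all values of the factors $\kappa$.

Zeros thus occur only in phase 2, at a witness, with $y\in\{0,1,2,3\}$ and $\beta=2$. If this phase is $[i,i+1]$, then $F_1=\pm\big(\min(2,H(\theta-i))-1\big)$. Hence $\theta=i+1/H$.

\medskip\noindent\textbf{Step 4: opening phases.}
At $\theta=0$ let $w_j=4z_j^*-2$ for $j\in X_0$, let the other $w_j$ be $0$, and let
\[
F_1=-1+U+\sum_{j\in X_0}\big(B_j+4|z_j-z_j^*|\big),\qquad F_2=y+10(1-f)+\ell_{E_0}.
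\]
Four phases without zeros lead to \eqref{eq:rest} for $(X_0,E_0)$.
\begin{enumerate}
\item \emph{Switch off the $w_j$.} By (R2) a zero has $z=z^*$ on $X_0$. Then $F=(-1+U,y)\ne0$.
\item \emph{Switch off the terms $4|z_j-z_j^*|$.} In this and the next two phases, a zero is Boolean on $X_0$ and satisfies $E_0$. Here $F_2=0$ forces $f=1$ and $y=0$. So $z=z^*$ and $F_1=-1$.
\item \emph{Switch on $h-10(1-f)$ in $F_2$.} A zero needs $y\in\{-7.5,4.5\}$. If $f=1$, then $F_2=y\ne0$. If $f=0$, then $F_2$ lies between the positive numbers $y+10$ and $|y+3|-3$.
\item \emph{Switch on $V$ in $F_1$.} A zero needs $y\in\{0,-6\}$, where $F_1=-1$.
\end{enumerate}

\medskip\noindent\textbf{Step 5: closing phases.}
After the last move,
\[
F_1=-1+U+V+\sum_{j\in X_0}B_j,\qquad F_2=y+h+\ell_{E_0}-100\min(f,\chi).
\]
In the next three phases a zero is Boolean on $X_0$ and satisfies $E_0$, by \eqref{eq:check}. It has $f=0$, because $y-100\chi<0$ for all $y\in[-8,5]$.
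\begin{enumerate}
\item \emph{Switch off $V$.} A zero needs $y\in\{0,-6\}$, where $F_1=-1$.
\item \emph{Switch on $10(1-f)$ in $F_2$.} A zero needs $y\in\{-7.5,4.5\}$, where $F_2\ge1.5$.
\item \emph{Switch on the constant $2$ in $F_1$.} Now $F_2=|y+3|+7>0$.
\end{enumerate}

\medskip\noindent\textbf{Step 6: every solution is a zero.}
We have $F_1\ge1$ when $\theta=\Theta$ or $y\in\{-8,5\}$. So a solution cannot have $F_1<0$. If $F_1>0$, then $\theta=0$, where (R2) gives $F=(-1+U,y)$. The condition $y\perp F_2$ forces $y=0$, and then $F_1=-1$, a contradiction. Hence $F_1=0$. It follows that $y$ is interior and $F_2=0$. \qed

\section{Proofs of results in \S\ref{sec:three}}\label{app:three}

\subsection*{Proof of Theorem~\ref{thm:three}}

\noindent\textbf{Step 1: a controller of constant size.}
Build the banks $\bA$ and $\bB$ as in Section~\ref{sec:three}. The controller has variables $\theta\in[0,\Theta]$, $y\in[-2,2]$ and $\mu_\bA,\mu_\bB\in[-C,C]$. We require
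\[
\theta\perp F_1,\qquad y\perp F_2,\qquad\mu_\bA\perp F_\bA,\qquad\mu_\bB\perp F_\bB.
\]
Terms are switched as in Appendix~\ref{app:relay}, but may now depend on all eight readouts. For each bank $\bX$, the function $F_\bX$ is $\mu_\bX$ plus switched terms. We take $C$ larger than any sum of terms, so that $F_\bX=0$ at every solution.

A live bank has the penalty $\pi_\bX:=|\rho_\bX|+4\sigma_\bX$. An equation for $\inp\bX$ has the penalty $|\iota_\bX-s|$, where $s$ is the readout $o$ or $\iota$ of the other bank. The requirement $f_\bX=0$ has the penalty $(2-\iota_\bX)^+$. When the banks involved hold inputs, a penalty is $0$ if its requirement holds and at least $2$ otherwise.

Put $U:=2(|y|-1)^++2(\theta-\Theta+1)^+$ and $D:=\max(-1-y,\,3-\theta,\,\theta-\Theta+1)$. Everywhere let
\[
F_2:=\max\big(y-1,\ \min(D,\iota_\bA-4)\big).
\]
Start from $F_1=-1+U+\pi_\bA+|\iota_\bA|$, $F_\bA=\mu_\bA+\iota_\bA+\rho_\bA$ and $F_\bB=\mu_\bB$. Switch off $\iota_\bA+\rho_\bA$ during $[0,1]$, and $|\iota_\bA|$ during $[1,2]$.

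Then run the schedule within $[4,\Theta-2]$. To impose or drop a requirement, switch its penalty on or off in $F_1$. To load $\bX$ with $s$, use three phases:
\begin{enumerate}[(L1)]
\item switch on $\iota_\bX+\rho_\bX-s$ in $F_\bX$;
\item switch on $\pi_\bX$ and $|\iota_\bX-s|$ in $F_1$;
\item switch off the term of (L1).
\end{enumerate}
To unload, reverse these phases. Finally, apply $[\,\cdot\,]_{y^+}$, with a large enough $H$, to the total change that the schedule makes in each of $F_1,F_\bA,F_\bB$. The change is then absent for $y\le0$ and fully present at $y=1$. After the schedule it consists only of $(2-\iota_\bA)^+$ in $F_1$. There are boundedly many terms, so the controller is a small circuit.

\medskip\noindent\textbf{Step 2: every solution gives a witness.}
Assume that all bank stages are in equilibrium for \eqref{eq:herd}. We have $F_1\ge-1+U$, so $F_1\ge1$ when $\theta=\Theta$ or $|y|=2$. At $\theta=0$, Lemma~\ref{lem:bank} shows that $\bA$ holds $0$. Then $(F_1,F_2)=(-1+U,y-1)$, which forces $y=1$ and $F_1=-1$. As in Step 6 of Appendix~\ref{app:relay}, every solution has $F_1=F_2=0$.

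Suppose first that $D\ge0$, that is, $y\le-1$, $\theta\le3$ or $\theta\ge\Theta-1$. Then $\pi_\bA$ is fully present, so $\pi_\bA\le1$. For $\theta\ge1$ we have $\mu_\bA=0$, and for $\theta\le1$ we have $|\mu_\bA|\le|\iota_\bA|+|\rho_\bA|\le1$. So $\bA$ holds some $u$. If $u\ne0$, then $F_2=0$ places $(\theta,y)$ on the boundary of $[3,\Theta-1]\times[-1,1]$, and $F_1=-1$. If $u=0$, then $y=1$. In that case either $\theta\le3$ and $F_1=-1$, or $\theta\ge\Theta-1$ and $F_1\ge1$. Each alternative is a contradiction.

Hence $D<0$, which gives $y=1$ and $U=0$. Now $F_1$ is $-1$ plus the current penalties. A live bank that is not being loaded or unloaded has $\mu_\bX=0$ and $\pi_\bX\le1$, so it holds an input. In (L1), $F_1$ does not involve the bank being loaded. In (L2), the switched penalties vanish by part 2) of Lemma~\ref{lem:bank}. In (L3), $|\mu_\bX|\le|\rho_\bX|+|\iota_\bX-s|\le1$, so $\bX$ holds an input by part 1). In these phases, and whenever nothing is being switched, each penalty present is $0$ or at least $2$. So $F_1\ne0$.

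The solution therefore lies in an impose or drop phase. The switched penalty is positive and all others vanish, so the banks form a witness.

\medskip\noindent\textbf{Step 3: realization as a CMFG.}
Introduce one constraint for each controller variable, rescaled to $[0,1]$, and one for each gate of the controller, using \eqref{eq:gate}. The bank stages incur no costs in these constraints.

Introduce two more constraints $i,i'$ for each of ten quantities $Z$: the eight readouts and, for each bank, $-\sum_j10m_j/W_j$. Each $Z$ is affine in the flow. Choose $\eta>0$ with $|\eta Z|<1/2$ throughout. Choose the costs and thresholds so that $g_i=-\frac12-\eta Z$, with no costs in constraint $i'$. Require
\[
\lambda_i\perp\lambda_{i'}-\tfrac12-\eta Z,\qquad\lambda_{i'}\perp v-\lambda_i,
\]
where $v=\frac12$ for a readout, and $v=\frac12+\mu_\bX/(4C)$ for the additional quantity of bank $\bX$. If $\lambda_i<v$, these conditions give $\lambda_{i'}=0$ and then $\lambda_i=1$, a contradiction. The case $\lambda_i>v$ is symmetric. So $\lambda_i=v$ and $\lambda_{i'}=\frac12+\eta Z$. The controller can thus take each readout from a multiplier $\lambda_{i'}$. All its conditions then have the form $\lambda_i\perp[M\lambda+g(L)]_i$.

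Give action $a$ in bank stage $j$ the reward
\[
\frac\eta{4C}(2am_j-a^2)+\frac12\sum_i[c_j]_{i,a}.
\]
At the multipliers just found, its Lagrangian payoff is $\eta/(4C)$ times \eqref{eq:herd}. Lemma~\ref{lem:hub} now yields a strictly feasible game with three actions and a constant number of constraints. By Step 2 and Lemma~\ref{lem:witness}, each of its NEs gives a solution of End-of-Line. Membership in PPAD is Lemma~\ref{lem:round}. \qed

\end{document}
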